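# The hardest Markov reward processes: exact minimax constants for tabular policy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error incurred in estimating the value function of a Markov reward process (MRP) from a simulator is understood up to constant factors. We ask which MRP is the hardest, and whether one estimator can be exactly minimax. We consider the three classes introduced by Pananjady and Wainwright, which bound the one-step variance, the rewards, or the span of the value function. For every discount factor, we show that two-state chains are extremal in each class. For noiseless rewards, we then determine each minimax $\ell_\infty$-error up to a factor $1+o(1)$. A single estimator attains all three constants. It is the fixed point of a contractive Bellman operator built from empirical likelihood. The analysis also proves a conjecture of Pananjady and Wainwright on their median-of-means estimator.

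## 1 Introduction

Running a fixed policy in a Markov decision process produces a Markov reward process, and policy evaluation is the task of estimating its value function. In the generative model, the learner draws $N$ transitions from each of $D$ states. The difficulty depends on the horizon $H=1/(1-\gamma)$, where $\gamma$ is the discount factor, and on the process itself.

Pananjady and Wainwright [PW19] studied this dependence through three classes of MRPs. They showed that, up to unspecified constants, the plug-in estimator is minimax when the rewards are bounded. They proved the same for a median-of-means (MoM) estimator when the one-step variance of the value function is bounded. Their lower bounds for transition noise use copies of a two-state chain.

This leaves a basic question. *Are two-state chains only convenient examples, or are they the hardest MRPs? And can one estimator match the hardest case exactly in every class?*

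There are two difficulties. First, a large chain can spread its randomness over many states and time scales, and the variance of the best estimator is a nonconvex function of the transition matrix. Second, a variance bound permits rare transitions to states of enormous value, so a robust mean estimator is needed. To give a contractive Bellman operator with the right constant, this estimator should be both monotone and optimally sub-Gaussian.

**Related work:** Azar et al. [AMK13] found the rate $H^{3/2}/\sqrt N$ for bounded rewards. Li et al. [LWCC20] extended it to sample sizes nearly linear in $H$, and Zurek and Chen [ZC26] removed the remaining logarithms, also for policy optimization. These results are sharp up to constant factors at best. Khamaru et al. [KPRWJ20] found the local asymptotic minimax risk at a fixed MRP as $N\to\infty$. We maximize their variance functional over each class and prove that it governs the error uniformly, as the dimension and horizon grow. To our knowledge, neither the maximizers nor the minimax constants were known.

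For scalar means, Catoni [Cat12] attained the optimal sub-Gaussian constant $\sqrt2$ with known variance. Lee and Valiant [LV20] attained it asymptotically with unknown variance, but their influence function redescends, so their estimator is not monotone. Minsker's variant of MoM [Min23] is monotone, but its sharp guarantee uses more than two moments.

Our construction combines Owen's empirical likelihood [Owe88] with Krokhmal's second-moment risk measure [Kro07]. Its analysis uses an inequality of Ming et al. [MRSWW26] and a Hellinger affinity argument in the style of Le Cam and Birgé. Our decoupling arguments build on the leave-one-out method of [PW19] and the residual bracketing of [ZC26].

**Contributions:** Theorem 1 identifies the hardest MRP in each class for every $\gamma$. Theorems 2 and 3 give non-asymptotic guarantees for a new fixed-point estimator, and Corollary 1 proves the MoM conjecture. Theorem 4 gives the exact minimax errors. For example, with rewards in $[-1,1]$ and $1\ll H\ll N/\log(D/\delta)$, the minimax error at confidence $1-\delta$ is
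$$
(1+o(1))\sqrt{\frac{27}{32}\cdot\frac{H^3\log(D/\delta)}{N}}\qquad\text{as } D/\delta\to\infty .
$$

**Notation:** Inequalities, absolute values and products of vectors are entrywise. We write $\|f\|_{\rm span}=\max_j f_j-\min_j f_j$ and $x_+=\max\{x,0\}$. The letter $C$ denotes a universal constant, and $a\gg b$ means $a/b\to\infty$. Throughout, $D\ge2$, $\gamma\in(0,1)$, $\delta\in(0,1/2]$ and $\ell=\log(8D/\delta)$.

## 2 Background and problem formulation

### 2.1 Markov reward processes and their variances

An MRP consists of a stochastic matrix $P$ with rows $p_j$ and a reward vector $r\in\mathbb R^D$. Its value function $\theta^*$ is the fixed point of $\mathcal T\theta=r+\gamma P\theta$. Thus $\theta^*=Gr$, where $G=(I-\gamma P)^{-1}$ has nonnegative entries and row sums $H$.

Let $\sigma_j(\theta)$ be the standard deviation of $\theta(X)$ for $X\sim p_j$, and define
$$
\nu_i^2=\gamma^2\sum_j G_{ij}^2\,\sigma_j^2(\theta^*),\qquad \nu=\max_i\nu_i .
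$$
With noiseless rewards, $\nu_i^2/N$ is the efficient asymptotic variance for estimating $\theta_i^*$ [KPRWJ20].

### 2.2 Observation model

We observe pairs $(R_{k,j},X_{k,j})$, independent over $k\in[N]$ and $j\in[D]$ and identically distributed in $k$. Here $X_{k,j}\sim p_j$, and $R_{k,j}$ has mean $r_j$ and standard deviation at most $\rho_j$. Rewards are *noiseless* if $\rho=0$.

The classes of [PW19], restricted to noiseless rewards, are
$$
\mathfrak M_{\rm var}=\{\|\sigma(\theta^*)\|_\infty\le\vartheta\},\quad
\mathfrak M_{\rm rew}=\{\|r\|_\infty\le r_{\max}\},\quad
\mathfrak M_{\rm vfun}=\{\|\theta^*\|_{\rm span}\le\zeta\}.
$$
Let $\mathsf v(\mathfrak M)$ be the supremum of $\nu$ over $\mathfrak M$. The *minimax error* $\mathcal R(\mathfrak M)$ is the infimum of all $\varepsilon$ for which some estimator satisfies $\mathbb P\{\|\hat\theta-\theta^*\|_\infty>\varepsilon\}\le\delta$ throughout $\mathfrak M$.

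### 2.3 Two-state chains

Suppose that state 1 moves to state 2 with probability $q$ and otherwise stays put. In the *absorbing chain*, state 2 is absorbing, and we set $\kappa=1-\gamma$. In the *returning chain*, state 2 always moves to state 1, and we set $\kappa=1$. In both cases,
$$
\theta_2^*-\theta_1^*=\frac{r_2-r_1}{\kappa+\gamma q},\qquad 
\theta_1^*=H\big(r_1+\gamma q(\theta_2^*-\theta_1^*)\big),\qquad G_{11}=\frac{H\kappa}{\kappa+\gamma q}.
$$
Moreover, $\sigma_1(\theta^*)=|\theta_2^*-\theta_1^*|\sqrt{q(1-q)}$ and $\sigma_2(\theta^*)=0$, so
$$
\nu=\gamma G_{11}\sigma_1(\theta^*)=\Big|\frac{\partial\theta_1^*}{\partial q}\Big|\sqrt{q(1-q)}=\frac{\gamma H\kappa\,|r_2-r_1|\sqrt{q(1-q)}}{(\kappa+\gamma q)^2}. \tag{1}
$$
We pad a chain to any size by adding states with the same reward and transition as state 2. This changes neither $\nu$ nor membership in the three classes.

## 3 Main results

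### 3.1 Which process is the hardest?

**Theorem 1.** *For every $\gamma\in(0,1)$ and $D\ge2$, the following statements hold.*

*(a) We have $\mathsf v(\mathfrak M_{\rm var})=\gamma H\vartheta$. The supremum is approached by returning chains as $q\to0$.*

*(b) We have*
$$
\mathsf v(\mathfrak M_{\rm rew})=r_{\max}\max_{0\le q\le1}\frac{2\gamma\sqrt{q(1-q)}}{(1-\gamma+\gamma q)^2}.
$$
*The supremum is attained by an absorbing chain with rewards $(r_{\max},-r_{\max})$.*

*(c) We have $\mathsf v(\mathfrak M_{\rm vfun})=\gamma H\zeta/(2\sqrt{1+\gamma})$. The supremum is attained by a returning chain with $q=1/(2+\gamma)$.*

Part (b) is the most delicate. Its maximizer satisfies $q\le1/2$ and $q(2+\gamma-2\gamma q)=1-\gamma$, so $q\ge1/(3H)$. As $\gamma\to1$, we obtain
$$
q\sim\frac1{3H},\qquad \mathsf v(\mathfrak M_{\rm rew})\sim\frac{3\sqrt3}{8}H^{3/2}r_{\max}.
$$
The choice $q=(1-\gamma)/(3\gamma)$ used in [AMK13, PW19], with rewards $\pm r_{\max}$, is therefore asymptotically the worst among MRPs of every size.

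### 3.2 A contractive estimator with sharp constants

Fix $L>0$, and set $\alpha=e^{L/N}$ and $c=\sqrt{\alpha^2-1}$. Define a set of weights and a mean estimator by
$$
\mathcal U=\Big\{u\in(0,\infty)^N:\ \sum_ku_k\le1,\ \prod_k(Nu_k)\ge e^{-L}\Big\},
$$
$$
\Psi(x)=\inf_{u\in\mathcal U,\ \eta\in\mathbb R}\Big\{\eta+\alpha\Big(\sum_ku_k(x_k-\eta)_+^2\Big)^{1/2}\Big\}. \tag{2}
$$
For fixed weights, the infimum over $\eta$ is roughly the weighted mean plus $c$ standard deviations. Minimizing over the weights cancels this excess. Evaluating $\Psi$ requires a one-dimensional search over $\eta$, with a convex program in $u$ at each point.

**Proposition 1.** *For all $N\ge1$ and $L>0$, the following statements hold.*

*(a) The function $\Psi$ is finite and nondecreasing in each coordinate, and $\Psi(x+t\mathbf 1)=\Psi(x)+t$.*

*(b) If $Y_1,\dots,Y_N$ are i.i.d. with mean $\mu$ and variance $s^2$, then each of the events $\{\Psi(Y)>\mu+cs\}$ and $\{\Psi(Y)<\mu-cs\}$ has probability at most $e^{-L}$.*

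*(c) If $\bar x$ is the average of $x$, then $|\Psi(x)-\bar x|\le3c^2\|x\|_{\rm span}$.*

Take $L=\log(2D/\delta)$, so that $c=\sqrt{(2D/\delta)^{2/N}-1}$. The *empirical likelihood Bellman operator* is
$$
\widehat{\mathcal T}_j(\theta)=\Psi\big((R_{k,j}+\gamma\theta(X_{k,j}))_{k\in[N]}\big).
$$
By Proposition 1, it has the following properties.

- **(A1)** The random functions $\widehat{\mathcal T}_1,\dots,\widehat{\mathcal T}_D$ are independent.
- **(A2)** The map $\widehat{\mathcal T}$ is monotone, and $\widehat{\mathcal T}(\theta+t\mathbf 1)=\widehat{\mathcal T}\theta+\gamma t\mathbf 1$.
- **(A3)** For each fixed $\theta$, state $j$ and sign, $\mathbb P\{\pm(\widehat{\mathcal T}\theta-\mathcal T\theta)_j>c(\gamma\sigma_j(\theta)+\rho_j)\}\le\delta/(2D)$.

Property (A2) makes the operator a $\gamma$-contraction in $\ell_\infty$. We denote its fixed point by $\hat\theta_{\rm EL}$.

**Theorem 2.** *Let $\hat\theta$ be the fixed point of any operator that satisfies (A1)–(A3) for some $c>0$. Each of the following holds with probability at least $1-\delta$.*

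*(a) We have $\|\hat\theta-\theta^*\|_\infty\le cH\|\gamma\sigma(\theta^*)+\rho\|_\infty$.*

*(b) If $c\sqrt{2H}<1$, then*
$$
\|\hat\theta-\theta^*\|_\infty\le\frac{c}{1-c\sqrt{2H}}\,\|G(\gamma\sigma(\theta^*)+\rho)\|_\infty .
$$

Section 3.3 of [PW19] conjectures a bound of type (b) for the MoM estimator. That estimator is the fixed point of $\theta\mapsto\hat r+\gamma\widehat{\mathcal M}(\theta)$. Here $\hat r$ is the average reward, and $\widehat{\mathcal M}_j(\theta)$ is the median of $8\log(4D/\delta)$ block averages of $\theta(X_{k,j})$.

**Corollary 1.** *Suppose that $R_{k,j}-r_j$ is $\rho_j$-sub-Gaussian and $N\ge CH\ell$. With probability at least $1-\delta$,*
$$
\|\hat\theta_{\rm MoM}-\theta^*\|_\infty\le C\sqrt{\ell/N}\;\|G(\gamma\sigma(\theta^*)+\rho)\|_\infty .
$$

Lemma 2 below gives $\gamma\|G\sigma(\theta^*)\|_\infty\le\sqrt2H^{3/2}\|r\|_\infty$, so MoM also attains the minimax rate for bounded rewards.

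Some condition relating $N$ to $H$ is necessary. Take the absorbing chain with $r=(1,0)$ and $q=1/(2N)$. With probability at least $1/2$ no exit is observed, and the estimate at state 1 is $H$. Yet $\theta^*$ and $G\sigma(\theta^*)$ stay bounded as $\gamma\to1$.

Exact constants for the last two classes require a bound in terms of $\nu$.

**Theorem 3.** *Suppose that rewards are noiseless and $N\ge1000H\ell$. With probability at least $1-\delta$,*
$$
\|\hat\theta_{\rm EL}-\theta^*\|_\infty\le\nu\sqrt{\frac{2\ell}{N}}+\frac{C\gamma\ell}{N}\Big(H\|\theta^*\|_{\rm span}+\sqrt H\,\|G\sigma(\theta^*)\|_\infty\Big).
$$

### 3.3 The exact minimax error

**Theorem 4.** *Along any sequence of parameters $(D,N,\gamma,\delta)$ with $\ell\to\infty$, we have*
$$
\mathcal R(\mathfrak M)=(1+o(1))\,\mathsf v(\mathfrak M)\sqrt{2\ell/N}
$$
*in each of the following cases:*

- *$\mathfrak M=\mathfrak M_{\rm var}$ and $N\gg\ell$;*
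- *$\mathfrak M=\mathfrak M_{\rm rew}$ and $N\gg H\ell$;*
- *$\mathfrak M=\mathfrak M_{\rm vfun}$ and $N\gg H^2\ell$.*

*In all three cases, the error is attained by $\hat\theta_{\rm EL}$, which uses neither the class nor its radius.*

The discount factor may vary arbitrarily along the sequence. In the first case, $N$ can be far smaller than the horizon.

The plug-in estimator cannot replace $\hat\theta_{\rm EL}$. Take $\lfloor D/2\rfloor$ returning chains with $\sigma_1(\theta^*)=\vartheta$ and $q=6\delta/(ND)$, where $D/\delta\ge12$. With probability greater than $\delta$, some chain records an exit. The plug-in error is then at least of order $\gamma H\vartheta\sqrt{D/(N\delta)}$.

The powers of $H$ in the last two conditions cannot be lowered. For bounded rewards, the zero estimate has error at most $Hr_{\max}$, which beats the formula when $\gamma\ge1/2$ and $N\ll H\ell$. For bounded span, see the end of Section 4.5.

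## 4 Proofs

### 4.1 Proof of Theorem 1

Formula (1) shows that the stated chains attain or approach the stated values, so it remains to prove the upper bounds. Part (a) follows from $\sum_jG_{ij}^2\le H^2$.

For the other parts, given a state $i$, write $g_j=(1-\gamma)G_{ij}$. This is a probability vector with $g_i\ge1-\gamma$.

#### 4.1.1 Proof of part (b)

Normalize $r_{\max}=1$. For fixed $P$, the quantity $\nu$ is convex in $r$, so we may assume $r\in\{-1,1\}^D$. Choose $i$ with $\nu_i=\nu$, and change the sign of $r$ if necessary so that $r_i=1$. Define
$$
v=(1-\gamma)\theta^*,\qquad w_j=\gamma G_{ij}\sigma_j^2(v),\qquad W=\sum_jw_j,\qquad S=\sum_jg_jw_j .
$$
Then $\nu^2=\gamma H^3S$ and $v_i=\sum_jg_jr_j$.

**Step 1: A maximum principle.** Since $G=I+\gamma PG$, we have
$$
G_{ij}^2=\gamma^2(PG)_{ij}^2+\mathbf 1\{j=i\}(2G_{ii}-1).
$$
Multiply by $\gamma^2\sigma_j^2(\theta^*)$, sum over $j$, and apply Jensen's inequality to obtain
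$$
\nu^2\le\gamma^2\sum_kP_{ik}\nu_k^2+(2G_{ii}-1)\gamma^2\sigma_i^2(\theta^*).
$$
Here $\nu_k\le\nu$. Also $2G_{ii}-1\le(1+\gamma)G_{ii}$, because $G_{ii}\le H$. Hence $(1-\gamma)\nu^2\le\gamma^2G_{ii}\sigma_i^2(\theta^*)$, which is the inequality $S\le w_i$.

Let $m$ maximize $g_j$. Then
$$
S\le g_mW-(g_m-g_i)w_i\le g_mW-(g_m-g_i)S,
$$
and therefore
$$
S\le\frac{g_mW}{1+g_m-g_i}. \tag{3}
$$

**Step 2: The total variance.** The equation $v=(1-\gamma)r+\gamma Pv$ implies
$$
(1-\gamma)r^2-(I-\gamma P)v^2=\gamma\sigma^2(v)+\frac{1-\gamma}{\gamma}(r-v)^2 .
$$
Multiply by row $i$ of $G$, and keep only state $i$ in the last term. This gives
$$
W\le\varphi(v_i),\qquad\text{where }\ \varphi(y)=1-y^2-\frac{g_i}{\gamma}(1-y)^2. \tag{4}
$$
The concave function $\varphi$ has maximum $\gamma/(\gamma+g_i)$, attained at $y=g_i/(\gamma+g_i)$. Since $\gamma+g_i\ge1$, we have $(\gamma+g_i)(1+g_m-g_i)\ge\gamma+g_m$. Thus (3) yields
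$$
S\le\frac{\gamma g_m}{\gamma+g_m}. \tag{5}
$$

**Step 3: Comparison with two states.** Define
$$
F(t)=4t^2(1-t)\Big(1-\frac{1-t}{\gamma}\Big).
$$
The substitution $t=(1-\gamma)/(1-\gamma+\gamma q)$ maps $[0,1]$ onto $[1-\gamma,1]$ and gives
$$
\gamma H^3F(t)=\frac{4\gamma^2q(1-q)}{(1-\gamma+\gamma q)^4}.
$$
It therefore suffices to show $S\le F(t)$ for some $t\in[1-\gamma,1]$.

The quadratic $(2t-1)(\gamma+t)-t$ is negative at $0$, $1/2$ and $1-\gamma$, and positive at $1$. Its positive root $t_0$ thus lies in $(\max\{1/2,1-\gamma\},1)$. Direct substitution gives
$$
F(t_0)=\frac{\gamma t_0}{\gamma+t_0}=\gamma(2t_0-1)=2t_0(1-t_0).
$$
There are three cases.

- Suppose $g_m\le t_0$. Then (5) gives $S\le F(t_0)$.
- Suppose $g_m>t_0$ and $m\ne i$. Then $g_i\le1-g_m$, so (3) gives $S\le W/2$. Also $|v_i|\ge2g_m-1>0$, so (4) gives $W\le4g_m(1-g_m)$. Hence $S\le2t_0(1-t_0)=F(t_0)$.
- Suppose $g_m>t_0$ and $m=i$. Then $v_i\ge2g_i-1>g_i/(\gamma+g_i)$, and $\varphi$ is decreasing in this range. Hence $S\le g_i\varphi(2g_i-1)=F(g_i)$. ∎

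#### 4.1.2 Proof of part (c)

Fix $P$ and any state $i$. The quantity $\nu_i$ is convex in $\theta^*$ and invariant under shifts and changes of sign. We may therefore assume $\theta^*=\zeta\mathbf 1_A$ for a set $A$ containing $i$.

Let $t_j$ be the probability that a transition from $j$ crosses between $A$ and $A^c$, so that $\sigma_j^2(\theta^*)=\zeta^2t_j(1-t_j)$. Put
$$
x=\sum_{j\in A}g_jt_j,\qquad y=\sum_{j\notin A}g_jt_j,\qquad \pi=\sum_{j\notin A}g_j .
$$
Summing the identity $g=(1-\gamma)e_i+\gamma P^\top g$ over $A^c$ gives $\pi=\gamma H(x-y)$. Consequently,
$$
\frac{\nu_i^2}{\gamma^2H^2\zeta^2}=\sum_jg_jt_j\cdot g_j(1-t_j)\le x(1-\pi-x)+y(\pi-y)=x-x^2-y^2-\gamma H(x-y)^2 .
$$
The right side is largest at $y=\gamma x$, where it equals $x-(1+\gamma)x^2\le1/(4(1+\gamma))$. ∎

### 4.2 Proof of Proposition 1

**Proof of part (a):** Monotonicity and translation equivariance are immediate from (2). We next prove that
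$$
\Psi(x)+\Psi(-x)\ge0. \tag{6}
$$
Take $u,u'\in\mathcal U$. The AM–GM inequality gives $Z:=\sum_k\sqrt{u_ku_k'}\ge1/\alpha$. Set $\pi_k=\sqrt{u_ku_k'}/Z$. For every $\eta$, the Cauchy–Schwarz inequality gives
$$
\sum_k\pi_kx_k\le\eta+\alpha\sum_k\sqrt{u_k'u_k}\,(x_k-\eta)_+\le\eta+\alpha\Big(\sum_ku_k(x_k-\eta)_+^2\Big)^{1/2}.
$$
The same inequality holds for $(-x,u',\eta')$, with the same $\pi$. Adding the two proves (6). Taking $\eta=\max_kx_k$ shows $\Psi(x)\le\max_kx_k$, and then (6) gives $\Psi(x)\ge\min_kx_k$.

**Proof of part (b):** We use the following inequality, whose short proof is recalled in Appendix A.

**Lemma 1** ([MRSWW26], Theorem 3.3). *If $E_1,\dots,E_N$ are independent and nonnegative with mean one, then for all $t>0$,*
$$
\mathbb P\Big\{\max_{0\le\lambda\le1}\prod_k(1-\lambda+\lambda E_k)\ge t\Big\}\le1/t .
$$

The case $s=0$ is trivial. Otherwise, put $\eta=\mu-s/c$ and $E_k=c^2(Y_k-\eta)^2/(\alpha^2s^2)$, which has mean one. With probability at least $1-e^{-L}$, the maximum in Lemma 1 is below $e^L$. On this event, take a maximizer $\lambda$ and set
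$$
u_k=\frac1{N(1-\lambda+\lambda E_k)},\qquad A=\sum_ku_k,\qquad B=\sum_ku_kE_k .
$$
The denominators are positive because the maximal product is at least one.

We have $(1-\lambda)A+\lambda B=1$, and the derivative of the logarithm of the product at $\lambda$ is $N(B-A)$. Optimality gives $A=B=1$ if $0<\lambda<1$. It gives $B\le A=1$ if $\lambda=0$, and $A\le B=1$ if $\lambda=1$. In every case $u\in\mathcal U$ and $B\le1$, so
$$
\Psi(Y)\le\eta+\alpha^2s/c=\mu+cs .
$$
For the lower tail, apply this bound to $-Y$ and use (6).

**Proof of part (c):** Assume $\bar x=0$ and $M=\max_k|x_k|>0$. Define
$$
\hat s^2=\frac1N\sum_kx_k^2,\qquad a=\sqrt{2L/N},\qquad\lambda=\frac a{\hat s+aM},\qquad u_k=\frac{1-\lambda x_k}{N}.
$$
These weights are positive and sum to one. By Taylor's theorem,
$$
-\sum_k\log(1-\lambda x_k)\le\frac{N\lambda^2\hat s^2}{2(1-\lambda M)^2}=L,
$$
so $u\in\mathcal U$. The mean and standard deviation of $x$ under $u$ satisfy
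$$
\mu_u=-\lambda\hat s^2\le-a\hat s+a^2M,\qquad s_u\le\hat s\sqrt{1+\lambda M}\le\hat s+aM/2 .
$$
Since $a^2=\log(1+c^2)$, we have $c/(1+c)\le a\le c$, and hence $c-a\le c^2$. Choosing $\eta=\mu_u-s_u/c$ in (2) gives
$$
\Psi(x)\le\mu_u+cs_u\le(c-a)\hat s+a^2M+caM/2\le3c^2M .
$$
The lower bound follows from (6), and $M\le\|x\|_{\rm span}$. ∎

### 4.3 Proofs of Theorem 2 and Corollary 1

Contractivity implies that, for every $\theta$,
$$
\|\hat\theta-\theta\|_\infty\le H\|\widehat{\mathcal T}\theta-\theta\|_\infty. \tag{7}
$$
Part (a) follows by taking $\theta=\theta^*$ and applying (A3) with a union bound.

Part (b) uses two lemmas. The first is a form of the total variance bound in [AMK13, LWCC20]. The second adapts the bracketing idea of [ZC26] to nonlinear operators, and shows that (A3) holds at the random point $\hat\theta$ with no loss.

**Lemma 2.** *For every $b\in\mathbb R^D$, we have $\gamma\|G\sigma(Gb)\|_\infty\le\sqrt{2H}\,\|G|b|\|_\infty$.*

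**Lemma 3.** *Under (A1)–(A3), with probability at least $1-\delta$, the residual $b=\hat\theta-\mathcal T\hat\theta$ satisfies $|b|\le c(\gamma\sigma(\hat\theta)+\rho)$.*

We have $\hat\theta-\theta^*=Gb$, so $\sigma(\hat\theta)\le\sigma(\theta^*)+\sigma(Gb)$. With $B=\|G|b|\|_\infty$, the two lemmas give
$$
B\le c\|G(\gamma\sigma(\theta^*)+\rho)\|_\infty+c\sqrt{2H}\,B .
$$
Part (b) follows because $\|\hat\theta-\theta^*\|_\infty\le B$.

The MoM operator satisfies (A1) and (A2) by construction. For fixed $\theta$, Lemma 5 of [PW19] gives $|\widehat{\mathcal M}_j(\theta)-p_j\theta|\le C\sigma_j(\theta)\sqrt{\ell/N}$ with probability at least $1-\delta/(4D)$. The sub-Gaussian tail bound gives $|\hat r_j-r_j|\le\rho_j\sqrt{2\ell/N}$ with the same probability. Thus (A3) holds with $c=C\sqrt{\ell/N}$, and Corollary 1 follows from part (b). ∎

#### 4.3.1 Proof of Lemma 2

Let $f=Gb$ and $B=\|G|b|\|_\infty$, so that $\gamma Pf=f-b$ and $\|f\|_\infty\le B$. Then
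$$
\gamma^2\sigma^2(f)=\gamma^2Pf^2-(f-b)^2\le-(I-\gamma P)f^2+2B|b| .
$$
Multiplying by $G$ gives $\gamma^2G\sigma^2(f)\le2B^2\mathbf 1$. The claim follows from the Cauchy–Schwarz inequality $(G\sigma(f))^2\le H\,G\sigma^2(f)$. ∎

#### 4.3.2 Proof of Lemma 3

Fix $j$ and condition on all $\widehat{\mathcal T}_k$ with $k\ne j$. For $t\in\mathbb R$, replace coordinate $j$ of $\widehat{\mathcal T}$ by $\mathcal T_j+t$, and let $\theta^t$ be the fixed point of the resulting contraction. The curve $t\mapsto\theta^t$ is continuous, nondecreasing and independent of $\widehat{\mathcal T}_j$. Its coordinate $\theta_j^t=\mathcal T_j\theta^t+t$ is strictly increasing, and $\hat\theta=\theta^{b_j}$.

Define
$$
\phi(t)=c(\gamma\sigma_j(\theta^t)+\rho_j),\qquad\tau=\inf\{t\ge0:\phi(t)\le t\}.
$$
Since $\phi$ is continuous and nonnegative, $t\le\phi(t)$ for all real $t\le\tau$. Moreover, $\phi(\tau)=\tau$ when $\tau$ is finite.

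If $\tau$ is finite, apply (A3) at $\theta^\tau$. With probability at least $1-\delta/(2D)$,
$$
\widehat{\mathcal T}_j\theta^\tau\le\mathcal T_j\theta^\tau+\tau=\theta_j^\tau .
$$
The other coordinates of $\widehat{\mathcal T}\theta^\tau$ and $\theta^\tau$ agree, so $\widehat{\mathcal T}\theta^\tau\le\theta^\tau$. Iterating gives $\hat\theta\le\theta^\tau$, and hence $b_j\le\tau$. This last inequality is trivial if $\tau=\infty$.

In either case, $b_j\le\phi(b_j)=c(\gamma\sigma_j(\hat\theta)+\rho_j)$. The lower bound is symmetric, and a union bound over states and signs completes the proof. ∎

### 4.4 Proof of Theorem 3

Put $a=\sqrt{2\ell/N}$, so that $a\sqrt H\le1/22$, and write $\zeta=\|\theta^*\|_{\rm span}$. Let $\hat P$ be the empirical transition matrix. We first analyze the plug-in estimate $\tilde\theta=(I-\gamma\hat P)^{-1}r$. Its error $\Delta=\tilde\theta-\theta^*$ satisfies
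$$
\Delta=Gb,\qquad b=\gamma(\hat P-P)\theta^*+\gamma(\hat P-P)\Delta .
$$

**The linear term.** Coordinate $i$ of $\gamma G(\hat P-P)\theta^*$ is a sum of $ND$ independent centered variables. Each is bounded by $\gamma H\zeta/N$, and their total variance is $\nu_i^2/N$. By Bernstein's inequality, with probability at least $1-\delta/4$,
$$
\gamma\|G(\hat P-P)\theta^*\|_\infty\le a\nu+a^2\gamma H\zeta. \tag{8}
$$

**The remainder.** Let $\hat P^{(j)}$ be $\hat P$ with row $j$ replaced by $p_j$. The vector $(I-\gamma\hat P^{(j)})\tilde\theta-r$ is a multiple of $e_j$. Hence both $\theta^*$ and $\Delta$ lie in
$$
V_j=\operatorname{span}\{\theta^*,\ (I-\gamma\hat P^{(j)})^{-1}r,\ (I-\gamma\hat P^{(j)})^{-1}e_j\},
$$
a space that is independent of $\hat p_j$.

Modulo constant vectors, $\|f\|_{(j)}=a\sigma_j(f)+a^2\|f\|_{\rm span}$ is a norm on $V_j$. By Auerbach's lemma, there is a basis of at most three unit vectors in which every coefficient of $f$ is at most $\|f\|_{(j)}$ in absolute value. Condition on the other rows and apply Bernstein's inequality to each basis vector. With probability at least $1-6De^{-\ell}=1-3\delta/4$,
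$$
|(\hat p_j-p_j)f|\le3\|f\|_{(j)}\qquad\text{for all } j\text{ and all } f\in V_j. \tag{9}
$$
Define
$$
B=\|G|b|\|_\infty,\qquad B_0=\gamma\|G|(\hat P-P)\theta^*|\|_\infty,\qquad B_1=\gamma\|G|(\hat P-P)\Delta|\|_\infty .
$$
Inequality (9), Lemma 2 and the bound $\|\Delta\|_{\rm span}\le2B$ give
$$
B_0\le3\gamma\big(a\|G\sigma(\theta^*)\|_\infty+a^2H\zeta\big),\qquad B_1\le(3a\sqrt{2H}+6a^2H)B\le11a\sqrt H\,B .
$$
Since $B\le B_0+B_1$ and $11a\sqrt H\le1/2$, we have $B\le2B_0$. Therefore
$$
B_1+a^2HB\le C\gamma a^2\big(\sqrt H\|G\sigma(\theta^*)\|_\infty+H\zeta\big). \tag{10}
$$

**Comparison with $\hat\theta_{\rm EL}$.** The number $\tilde\theta_j$ is the average of $r_j+\gamma\tilde\theta(X_{k,j})$ over $k$. Also $c^2\le e^{a^2}-1\le2a^2$. By (7) and Proposition 1(c),
$$
\|\hat\theta_{\rm EL}-\tilde\theta\|_\infty\le3c^2\gamma H\|\tilde\theta\|_{\rm span}\le6a^2\gamma H(\zeta+2B).
$$
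Combining this bound with (8) and (10) proves the theorem. ∎

### 4.5 Proof of Theorem 4

**Upper bounds.** For $\mathfrak M_{\rm var}$, apply Theorem 2(a) and note that $c\le(1+o(1))\sqrt{2\ell/N}$ when $N\gg\ell$.

On $\mathfrak M_{\rm rew}$, we have $\|\theta^*\|_{\rm span}\le2Hr_{\max}$ and $\|G\sigma(\theta^*)\|_\infty\le3H^{3/2}r_{\max}$. The latter follows from Lemma 2 when $\gamma\ge1/2$, and from the trivial bound $H^2r_{\max}$ otherwise. Taking $q=1/(2H)$ in Theorem 1(b) gives $\mathsf v\ge\frac49\gamma H^{3/2}r_{\max}$.

On $\mathfrak M_{\rm vfun}$, we have $\|G\sigma(\theta^*)\|_\infty\le H\zeta$ and $\mathsf v\ge\gamma H\zeta/3$. In both classes, Theorem 3 therefore bounds the error by
$$
\big(1+C\sqrt{H\ell/N}\big)\,\mathsf v\sqrt{2\ell/N}.
$$

**Lower bounds.** Take the two-state chain from Theorem 1, with $q=\sqrt{\ell/N}$ in the case of $\mathfrak M_{\rm var}$. In all three cases, eventually $q\le1/2$, and we have $Nq\gg\ell$ and $\nu=(1-o(1))\mathsf v$.

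Fix $\epsilon\in(0,1)$ and set
$$
z=(1-\epsilon)\sqrt{2\ell/N},\qquad q_\pm=q\pm z\sqrt{q(1-q)} .
$$
Then $q_\pm/q\to1$ and $(1-q_\pm)/(1-q)\to1$. By (1), the values of state 1 under $q_+$ and $q_-$ differ by $(2+o(1))\mathsf vz$.

Form $m=\lfloor D/2\rfloor$ disjoint copies, padding if $D$ is odd. Give each copy the parameter $q_+$ or $q_-$ according to an independent fair sign. After multiplying the rewards by a common factor $1-o(1)$, every resulting MRP belongs to $\mathfrak M$. For the span class, this uses the fact that corresponding values in different copies differ by $O(\zeta H\sqrt{\ell/N})=o(\zeta)$.

Let $Q_0$ and $Q_\pm$ be the laws of $N$ Bernoulli samples with parameters $q$ and $q_\pm$, and put $\Lambda_\pm=\log(Q_0/Q_\pm)$. Taylor expansion gives
$$
\mathbb E_0\Lambda_\pm=(1+o(1))Nz^2/2,\qquad\operatorname{Var}_0\Lambda_\pm=(1+o(1))Nz^2 .
$$
By Jensen's inequality, the Bayes error $\beta$ for one sign satisfies
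$$
\beta=\tfrac12\mathbb E_0e^{-\max\{\Lambda_+,\Lambda_-\}}\ge\tfrac12\exp\big\{-(1+o(1))(1-\epsilon)^2\ell-O(\sqrt\ell)\big\}.
$$
Eventually $\beta\ge e^{-(1-\epsilon)\ell}$, and so $m\beta\ge\delta e^{\epsilon\ell}/24\ge2\delta$.

The posterior distribution of the signs factorizes over copies. Every procedure therefore misidentifies some sign with probability at least $1-(1-\beta)^m\ge1-e^{-2\delta}>\delta$. An estimate whose error is less than half the gap between the two values identifies all signs. Hence $\mathcal R(\mathfrak M)\ge(1-o(1))\mathsf vz$, and letting $\epsilon\to0$ completes the proof. ∎

**The condition for the span class.** Fix $\delta$, let $D\to\infty$, and suppose $H\ell\ll N\ll H^2\ell$. Estimate every coordinate by $\tilde\theta_1$, and use Chebyshev's inequality for this one coordinate in place of (8). With probability at least $1-\delta$, the error on $\mathfrak M_{\rm vfun}$ is at most
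$$
\zeta+\frac{2\mathsf v}{\sqrt{N\delta}}+\frac{CH^{3/2}\zeta\ell}{N}=o\big(\mathsf v\sqrt{\ell/N}\big).
$$
Thus the formula in Theorem 4 fails in this range.

## 5 Discussion

Two states suffice for the hardest instance in each class, although the instance differs between classes. Bounded rewards favor a slow, irreversible exit, while bounded variance and bounded span favor excursions of a single step. One contractive Bellman operator attains all three minimax constants.

Several questions remain open. Theorem 2 allows noisy rewards, but our exact constants are for noiseless ones. We do not know whether two states remain extremal for bounded rewards with noise, or for intersections of the classes. The exact error for the span class when $N\asymp H^2\ell$ is also undetermined. Finally, in a decision process the maximum over actions is not differentiable at ties, and it would be interesting to know whether this increases the constants.

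## Appendix A: Proof of Lemma 1

This argument is from [MRSWW26]. Write $E_S=\prod_{l\in S}E_l$, and let $A_k$ be the average of $E_S$ over sets of size $k$, with $A_0=1$. Then
$$
\prod_l(1-\lambda+\lambda E_l)=\sum_k\binom Nk\lambda^k(1-\lambda)^{N-k}A_k\le\max_kA_k .
$$
Let $\tau$ be the first $k$ with $A_k\ge t$, or $N$ if there is none. For $k<N$, the increment $A_{k+1}-A_k$ is the average of $E_S(E_l-1)$ over $|S|=k$ and $l\notin S$.

The indicator $\mathbf 1\{\tau>k\}$ is nonincreasing in $E_l$. Conditionally on the other variables, it therefore has nonpositive covariance with $E_l$. Hence $\mathbb E[(A_{k+1}-A_k)\mathbf 1\{\tau>k\}]\le0$. Summing over $k$ gives $\mathbb EA_\tau\le1$, and Markov's inequality proves the lemma. ∎
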